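# Identifying Mixtures of Gaussian Processes with Subject-Specific Stationary Covariances from a Convex Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite mixture of Gaussian processes gives all subjects in a class the same covariance function. We let each subject add a stationary covariance of its own, drawn from a completely unspecified distribution, so that the mixture may have a continuum of components. Suppose that the finitely many class means and covariances are continuous, and that no two classes differ only by a constant mean and a stationary kernel. We prove that the model is then identifiable from any open convex window in any dimension, with no moment or smoothness condition on the subject-specific part. The main step shows that, for stationary covariances on an open convex set, the Gaussian moment formula can be inverted. Identifiability can fail on a star-shaped window, and it holds on a fixed finite design exactly when the design is an arithmetic progression. Under compactness conditions, maximum likelihood is consistent for sparse random designs in which the number of observations per subject has finite mean and unbounded support.

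**Keywords:** Identifiability, Gaussian process, Nonparametric mixture, Random field, Sparse functional data

## 1 Introduction

Collections of curves and images often come from several populations, and mixtures of Gaussian processes are a standard way to describe them. James and Sugar (2003) fitted such mixtures with splines. Huang, Li, Wang and Yao (2014) left the mean and covariance functions unspecified and estimated them by kernel smoothing. They also proved identifiability when there are finitely many components that can be told apart at some time point.

The supermarket data of Huang et al. (2014) illustrate what finiteness requires. Each day supplies a curve of customer counts, and the fitted classes are roughly weekdays, weekends and holidays. The model says that all weekdays have the same noise level and the same serial correlation. In many applications these features vary from subject to subject, and their distribution is itself of interest. Diggle and Al Wasel (1997) and Krafty et al. (2011), for example, give each subject a random spectrum. The data then follow a mixture of infinitely many Gaussian processes. It is natural to ask whether the classes, and the distribution of the covariances within them, are still determined by the data.

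The theorem of Yakowitz and Spragins (1968), on which the finite theory rests, does not answer this question. Scale mixtures of a centered univariate normal are identifiable (Teicher, 1961), but mixtures over both mean and variance are not (Teicher, 1960). Bruni and Koch (1985) and Nguyen and Nguyen (2026) obtain positive results by restricting the support of the mixing distribution, for instance to suitable curves. Mixtures over an unrestricted covariance matrix fail already in dimension two. For an ergodic stationary process, an infinitely long record reveals the covariance of each subject, but a bounded record does not.

One case is elementary. For centered stationary series on an equally spaced time grid, the Fejér–Riesz factorization shows that the data determine the Laplace transform of the random autocovariance vector. There is no such factorization in two or more dimensions; see Rudin (1963). Indeed, we show that identifiability fails on every two-dimensional grid, however fine.

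Our main result is that it nevertheless holds on every open convex window. The model has finitely many classes with arbitrary continuous means and nonstationary covariances, no two of which are parallel in the sense of Section 2. Within each class, the subject-specific stationary covariance has an arbitrary distribution. The data determine the number of classes, the proportions, the means, and the distribution of the total covariance in each class. We know of no earlier result of this kind for random fields on a bounded window, even with one class and zero mean.

The proof rests on an algebraic fact. The formula of Isserlis (1918) writes a Gaussian moment as a sum of products of covariances. For a stationary covariance on an open convex set, we show that each single product is a finite linear combination of such sums.

Section 2 states the model and the two main theorems. Section 3 derives consequences for estimation, and Section 4 shows what happens when the assumptions are removed. Section 5 is a short discussion. All proofs are in the Appendix.

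## 2 Model and Identifiability

Let $\mathbb T\subset\mathbb R^d$ be the observation window and $\mathbb L=\mathbb T-\mathbb T$ its set of lags. A *stationary covariance* is an even function $K$ on $\mathbb L$ such that $K(s-t)$ is nonnegative definite on $\mathbb T$. In particular, $|K(a)|\le K(0)$. We do not require $K$ to be continuous. Sets of functions carry the $\sigma$-field generated by evaluations.

Let $\mathcal C$ be a latent class with $P(\mathcal C=c)=\rho_c>0$ for $c=1,\dots,C$, where $C$ is finite and unknown. Class $c$ has a continuous mean $\mu_c$, a continuous covariance function $G_c$, and a probability distribution $Q_c$ on the stationary covariances. Given $\mathcal C=c$, a subject draws $K$ from $Q_c$. Given $\mathcal C=c$ and $K$, the observed process $Y$ is Gaussian with

$$
E\,Y(t)=\mu_c(t),\qquad \mathrm{Cov}\{Y(s),Y(t)\}=\Gamma(s,t):=G_c(s,t)+K(s-t).\tag{2.1}
$$

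Taking $K(a)=\sigma^2I(a=0)$ for all subjects gives the measurement error model of Huang et al. (2014). In general, (2.1) is the decomposition of Diggle (1988) into random effects, serial correlation and measurement error, with the covariances of the last two varying freely between subjects. A fixed stationary term can be moved between $G_c$ and $K$, so the meaningful target is the distribution of $\Gamma$.

Call $(\mu,G)$ and $(\mu',G')$ *parallel* if $\mu-\mu'$ is constant and $G(s,t)-G'(s,t)$ depends only on $s-t$.

**Theorem 1** *Let $\mathbb T\subset\mathbb R^d$ be nonempty, open and convex. Consider two models of the form (2.1), neither of which contains two parallel classes. Suppose that they give $Y$ the same finite-dimensional distributions. Then they have the same number of classes. After relabeling, they have the same $\rho_c$, the same $\mu_c$, and the same conditional distribution of $\Gamma$ given $\mathcal C=c$, for every $c$.*

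The window may be arbitrarily small, the means may cross or coincide, and nothing is assumed about the $Q_c$. With $C=1$, $\mu_1=0$ and $G_1=0$, the theorem says that *every mixture of centered stationary Gaussian fields on an open convex set has a unique mixing distribution*. We call this case the *centered model*.

To state the algebraic result, translate $\mathbb T$ so that $0\in\mathbb T$. Regard the values $K(a)=K(-a)$, $a\in\mathbb L$, as indeterminates. For $\lambda\in\{0,1\}$ and points $u_1,\dots,u_n\in\mathbb T$, not necessarily distinct, put

$$
H_\lambda(u_1,\dots,u_n)=\sum_{\mathcal P}\ \prod_{\{i\}\in\mathcal P}\{-\lambda K(u_i)\}\prod_{\{i,j\}\in\mathcal P}\{-K(u_i-u_j)\}.\tag{2.2}
$$

The sum is over the partitions $\mathcal P$ of $\{1,\dots,n\}$ into singletons and pairs, and $H_\lambda=1$ when $n=0$. Up to sign, $H_0$ is Isserlis' expression for a centered Gaussian moment. The polynomials $H_1$ arise from differentiating the Gaussian characteristic function away from the origin. They allow us to dispense with moment conditions.

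**Theorem 2** *Let $\mathbb T\subset\mathbb R^d$ be open and convex with $0\in\mathbb T$, and fix $\lambda\in\{0,1\}$. For all $a_1,\dots,a_k\in\mathbb L$, the monomial $K(a_1)\cdots K(a_k)$ is a finite linear combination, with real constant coefficients, of the polynomials $H_\lambda(u_1,\dots,u_n)$, $n\ge0$, $u_i\in\mathbb T$.*

The proof assigns convex weights to the lags, so that a prescribed monomial becomes a leading term. Selecting leading terms by weights is a familiar device in computational algebra (Sturmfels, 1996). Here the variables form a continuum, and the weights have to be built from the geometry of the window.

## 3 Estimation Procedures

### 3.1 Maximum Likelihood for Sparse Data

Suppose that $n$ independent subjects follow (2.1), and that subject $i$ is observed at $t_{i1},\dots,t_{iN_i}$. We use two conditions.

**(A1)** The window $\mathbb T$ is bounded, open and convex. The designs are independent and identically distributed, and independent of the processes. The variable $N_i$ has finite mean and unbounded support. Given $N_i$, the points $t_{ij}$ are independent with a common positive density on $\mathbb T$.

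**(A2)** We have $K(a)=K^\circ(a)+\sigma^2I(a=0)$ with $(K^\circ,\sigma^2)\in\mathcal K$. Here $\mathcal K$ is a given compact set of pairs, each consisting of a continuous stationary covariance and a positive number. The parameter space $\Theta$ contains the truth and is defined as follows: $C\le C_{\max}$; $\rho_c\ge\rho_{\min}>0$; for each $C$, the tuple $(\mu_c,G_c)_{c\le C}$ lies in a given compact set of tuples without parallel pairs; and each $Q_c$ is any distribution on $\mathcal K$.

Compactness refers to the uniform norm on the closure of the domain. Condition (A1) allows, for example, a Poisson number of visits with any fixed positive mean.

Let $\hat\theta_n$ maximize over $\Theta$ the log-likelihood

$$
\sum_{i=1}^n\log\sum_{c=1}^C\rho_c\int\phi\big(\mathbf y_i\mid\boldsymbol\mu_{ic},\ \mathbf G_{ic}+\mathbf K_i^\circ+\sigma^2\mathbf I\big)\,dQ_c(K^\circ,\sigma^2).
$$

Here $\phi$ is the multivariate normal density, and bold symbols denote values at the design points of subject $i$.

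**Theorem 3** *Under (A1) and (A2), the following hold almost surely. For all large $n$, $\hat C=C$. After relabeling, $\hat\rho_c\to\rho_c$ and $\hat\mu_c\to\mu_c$ uniformly. The distribution of $(\hat G_c+K^\circ,\sigma^2)$ under $\hat Q_c$ converges weakly to that of $(G_c+K^\circ,\sigma^2)$ under $Q_c$.*

Once Theorem 1 is available, the proof follows the classical argument of Kiefer and Wolfowitz (1956).

### 3.2 Moments of the Random Covariance

In the centered model, Theorem 2 also gives direct estimators.

**Corollary 1** *Consider the centered model on an open convex window, and let $a_1,\dots,a_k\in\mathbb L$. There is a homogeneous polynomial $U$ of degree $2k$ in finitely many values of $Y$, not depending on the mixing distribution, such that*

$$E(U\mid K)=K(a_1)\cdots K(a_k).$$

*If $E\,K(0)^{2k}<\infty$, the average of $U$ over $n$ independent subjects observed at those points is unbiased and root-$n$ consistent for $E\{K(a_1)\cdots K(a_k)\}$.*

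For example, if $0,a,b\in\mathbb T$, then $U=\frac12Y(0)^2Y(a)Y(b)-\frac16Y(a)^3Y(b)$ has conditional mean $K(a)K(b)$. The corollary also covers any number of long lags in different directions, which cannot be laid off from a common point of the window.

## 4 Examples and Counterexamples

The next theorem shows that convexity, stationarity and the exclusion of parallel classes cannot simply be dropped. It also shows that Theorem 1 cannot be obtained from marginals of any fixed dimension.

**Theorem 4**

*(a) Let the centered model be observed on a nonempty finite set $T\subset\mathbb R^d$. The distribution of $Y$ determines that of $K$ on $T-T$, for all mixing distributions, if and only if $T$ is an arithmetic progression $\{t_0+jv:0\le j<N\}$.*

*(b) For every nonempty open window and every $N$, there are two different mixing distributions in the centered model that give the same distribution of $Y$ on every set of $N$ points.*

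*(c) There is a bounded, open, star-shaped window in $\mathbb R^2$ on which the centered model is not identifiable.*

*(d) On every nonempty open window, the centered model is not identifiable if $K(s-t)$ is replaced by an unrestricted continuous covariance function.*

*(e) On every nonempty window, some model (2.1) with three parallel classes has the same distribution as a model with one class.*

The counterexamples in (a)–(c) use uniformly bounded continuous covariances that are nonnegative definite on all of $\mathbb R^d$. Part (b) explains why (A1) asks for unbounded $N_i$. By contrast, the proof for finite mixtures in Huang et al. (2014) uses only three points at a time.

## 5 Discussion

Identifiability of a Gaussian process mixture does not require a common covariance within each class. On an open convex window, and with no parallel classes, the subjects may differ by stationary covariances with any distribution.

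We have not obtained convergence rates for the mixing distribution, or bounds on the size of the linear combinations in Theorem 2. Both would be needed to judge how much can be learned at a given sample size. Computation of the estimator in Section 3.1 is not addressed. A full description of the open windows that identify the centered model also remains open.

## Appendix

For a finitely supported signed measure $f=\sum_jx_j\delta_{t_j}$ on $\mathbb T$, write

$$
\mu[f]=\sum_jx_j\mu(t_j),\qquad G[f]=\sum_{j,l}x_jx_lG(t_j,t_l),\qquad K[f]=\sum_{j,l}x_jx_lK(t_j-t_l).
$$

The finite-dimensional distributions of $Y$ are equivalent to the function

$$
E\,e^{\mathrm iY[f]}=\sum_c\rho_c\,e^{\mathrm i\mu_c[f]-G_c[f]/2}\int e^{-K[f]/2}\,dQ_c(K).\tag{A.1}
$$

### Proof of Theorem 1

We use Theorem 2, which is proved independently below.

*Step 1: separating the classes.* Pool the classes of the two models and divide them into groups of mutually parallel classes. Choose representatives $(m_e,g_e)$, $e=1,\dots,M$, and put $P_e(f)=\mathrm i\,m_e[f]-g_e[f]/2$. Subtracting the two versions of (A.1) gives

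$$\sum_eB_e(f)\,e^{P_e(f)}=0,$$

where $B_e(f)e^{P_e(f)}$ is the contribution of group $e$.

Let $f_\tau$ be the translate of $f$ by $\tau$. The factor $B_e$ involves only constant means and stationary kernels, so $B_e(f_\tau)=B_e(f)$. Hence

$$
\sum_eB_e(f)\,e^{P_e(f_\tau)}=0\tag{A.2}
$$

whenever $f$ and $f_\tau$ are supported in $\mathbb T$. We show that $B_e(f^0)=0$ for any given $f^0$.

That two representatives are not parallel can be seen on finitely many points. We can therefore choose an open convex set $\mathbb T_1$ containing the support of $f^0$, and an open ball $V$ about $0$, with two properties. First, $\mathbb T_1+V\subset\mathbb T$. Second, no two representatives are parallel on $\mathbb T_1+\tau$ for any $\tau\in V$.

Let $F_e(\tau)$ be the pair of functions $m_e(\cdot+\tau)$ on $\mathbb T_1$ and $g_e(\cdot+\tau,\cdot+\tau)$ on $\mathbb T_1^2$. For a permutation $\pi\ne\mathrm{id}$ of $\{1,\dots,M\}$, the set

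$$
Z_\pi=\Big\{(\tau_1,\dots,\tau_M)\in V^M:\ \sum_jF_{\pi(j)}(\tau_j)=\sum_jF_j(\tau_j)\Big\}
$$

is closed in $V^M$ by continuity.

It also has empty interior. Otherwise, choose $j$ with $\pi(j)\neq j$ and vary $\tau_j$ alone. Then $F_{\pi(j)}-F_j$ is constant near some $\tau^\circ\in V$. On $\mathbb T_1+\tau^\circ$, the functions $m_{\pi(j)}-m_j$ and $g_{\pi(j)}-g_j$ are then unchanged by all sufficiently small common translations of their arguments. By convexity the first is constant and the second depends only on $s-t$, contrary to the choice of $\mathbb T_1$.

Choose $(\tau_1,\dots,\tau_M)$ outside all the $Z_\pi$. Then choose a finite set $S\subset\mathbb T_1$ that contains the support of $f^0$ and on which each of these finitely many equalities fails. For $f=\sum_{t\in S}x_t\delta_t$,

$$
\det\big(e^{P_e(f_{\tau_j})}\big)_{j,e}=\sum_\pi\mathrm{sgn}(\pi)\exp\Big\{\sum_jP_{\pi(j)}(f_{\tau_j})\Big\}.
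$$

The exponents are polynomials in $x$ without constant term, and the one for $\pi=\mathrm{id}$ differs from all the others. Exponentials of distinct polynomials without constant term are linearly independent. The determinant is thus a nonzero analytic function of $x$, and it is nonzero on a dense subset of $\mathbb R^S$. On that subset, (A.2) gives $B_e(f)=0$. Since $B_e$ is continuous in $x$, we get $B_e(f^0)=0$.

*Step 2: proportions and means.* Each group contains at most one class from each model. Since $B_e(0)=0$, it contains exactly one from each, and their proportions agree. Denote them by $(\mu,G,Q)$ and $(\mu',G',Q')$, and write $G(s,t)-G'(s,t)=\Delta(s-t)$, where $\Delta$ is even. Step 1 gives

$$
e^{\mathrm i(\mu-\mu')[f]}\int e^{-(K+\Delta)[f]/2}\,dQ=\int e^{-K[f]/2}\,dQ'.
$$

Both integrals are positive, so the first factor equals one for every $f$. Hence $\mu=\mu'$.

*Step 3: covariances.* Translate so that $0\in\mathbb T$. Let $\nu$ be the distribution of $K+\Delta$ under $Q$, minus $Q'$. It is a finite signed measure on even functions satisfying

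$$|K(a)|\le K(0)+|\Delta(0)|+|\Delta(a)|,\tag{A.3}$$

and $\int e^{-K[f]/2}d\nu=0$ for every $f$.

Take $f=\delta_0+\sum_{i\le n}x_i\delta_{u_i}$ with $\sum|x_i|\le1/4$. By (A.3), $K[f]\ge\frac7{16}K(0)-A$ for a constant $A$ depending on the points. We may therefore differentiate under the integral once in each $x_i$ at $x=0$. This gives

$$
\int e^{-K(0)/2}H_1(u_1,\dots,u_n)\,d\nu=0.
$$

By Theorem 2, all moments of the signed measure $e^{-K(0)/2}\nu$ vanish. By (A.3), its image under $K\mapsto(K(0),K(a_1),\dots,K(a_k))$ has an absolutely convergent Laplace transform near the origin. That image is therefore zero. Multiplying by $e^{K(0)/2}$ shows that every finite-dimensional image of $\nu$ is zero, so $\nu=0$. Thus $G+K$ under $Q$ has the distribution of $G'+K$ under $Q'$. ∎

### Proof of Theorem 2

Any finite subset of $\mathbb T$ lies in a bounded open polytope contained in $\mathbb T$. We may therefore assume that $\mathbb T=\{u:\ell_j(u)<1,\ j\le J\}$ is bounded, with each $\ell_j$ linear.

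*Step 1: weights.* Define

$$
\varphi(u)=|u|^2+\sum_j\frac{(\ell_j(u)-1/2)_+^2}{1-\ell_j(u)},\qquad u\in\mathbb T.
$$

This function is continuously differentiable and strictly convex, and it tends to infinity at the boundary. Choose $r>0$ so that all $\ell_j\le1/2$ on the ball $|u|\le r$. On that ball, $\varphi(u)=|u|^2$ and $\nabla\varphi(u)=2u$.

For $a\in\mathbb L$, put

$$
\psi(a)=\min\{\varphi(s)+\varphi(t):s,t\in\mathbb T,\ s-t=a\}.
$$

The minimum is attained at a unique pair. The function $\psi$ is nonnegative, even and convex, hence continuous on the open set $\mathbb L$. Its sublevel sets are compact, and $\psi(0)=0$.

Call $s$ and $t$ *partners* if $\nabla\varphi(s)+\nabla\varphi(t)=0$. Then

$$
\psi(s-t)\le\varphi(s)+\varphi(t),\quad\text{with equality exactly for partners.}\tag{A.4}
$$

Since $\nabla\varphi$ is injective, each point has at most one partner. If $|s|\le r$, its partner is $-s$. Consequently, if one of two partners has norm greater than $r$, so does the other.

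We also have

$$
\psi(s)<\varphi(s)-r^2/2\qquad\text{for }s\in\mathbb T,\ |s|>r.\tag{A.5}
$$

To see this, let $v=rs/(2|s|)$ and write $s=(s-v)-(-v)$. The sum in the definition of $\varphi$ is nondecreasing along rays from $0$. Hence $\varphi(s-v)+\varphi(-v)\le\varphi(s)-r|s|+r^2/2$, which gives (A.5).

Give a lag $a$ the weight $r^2+\psi(a)$. The weight of a tuple of lags is the sum of the weights of its entries.

*Step 2: a limiting counterexample.* Let $\mathcal H$ be the linear span of the polynomials $H_\lambda$. Call a tuple $(a_1,\dots,a_k)$ *good* if $K(a_1)\cdots K(a_k)\in\mathcal H$, and *bad* otherwise. The empty tuple is good.

Suppose that bad tuples exist, and let $W$ be the infimum of their weights. Every tuple of weight less than $W$ is good. Each entry weighs at least $r^2$, and $\psi$ has compact sublevel sets. So some sequence of bad tuples of a fixed length $k\ge1$ converges to a tuple $b=(b_1,\dots,b_k)\in\mathbb L^k$ of weight $W$.

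Changing the sign of an entry changes neither the monomial nor the weight. We may thus assume that $b_i=-b_j$ only when both are zero. We shall prove that $b+z$ is good for all small $z=(z_1,\dots,z_k)$, which is a contradiction.

*Step 3: an element of $\mathcal H$.* Extend (2.2) multilinearly, so that its arguments may be finitely supported signed measures on $\mathbb T$. We call these arguments *probes*. All values of the extension lie in $\mathcal H$.

Write $b_i=s_i-t_i$ with $s_i,t_i$ partners. Assign probes to each index $i$ as follows.

- **Type I**, if $\lambda=0$ or $|s_i|>r$: the two probes $\delta_{s_i+z_i}$ and $\delta_{t_i}$.
- **Type II**, if $\lambda=1$ and $0<|s_i|\le r$: the two probes $\delta_{s_i+z_i}-\delta_{-s_i-z_i}$ and $\delta_{s_i}-\delta_{-s_i}$.
- **Type III**, if $\lambda=1$ and $s_i=0$, that is, $b_i=0$: the single probe $\delta_{z_i}$.

For small $z$ all atoms lie in $\mathbb T$. The *base point* of an atom is its position at $z=0$.

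Give a probe of type I or II the *budget* $r^2/2+\varphi(p)$, where $p$ is the base point of any of its atoms. For type II, both atoms give the same value. Give a probe of type III the budget $r^2$. By (A.4), the budgets add up to $W$.

Evaluate $H_\lambda$ at all these probes and expand. If $\lambda=0$, partitions with a singleton contribute nothing. A partition in which a probe of type II is a singleton also contributes nothing, because $K$ is even. Each remaining term is specified by a partition and a choice of one atom from each probe. It is a signed monomial whose lags depend continuously on $z$.

At $z=0$, the weight of the lag produced by a block compares with the budget of that block as follows. Here $p$ and $p'$ are base points of atoms of type I or II.

| Block | Weight | Budget | Comparison |
|---|---|---|---|
| Two probes of type I or II | $r^2+\psi(p-p')$ | $r^2+\varphi(p)+\varphi(p')$ | $\le$, with equality exactly for partners |
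| Singleton of type I ($\lambda=1$) | $r^2+\psi(p)$ | $r^2/2+\varphi(p)$ | $<$, by (A.5) |
| Singleton of type III | $r^2$ | $r^2$ | $=$ |
| Type III with type I or II | $r^2+\psi(p)$ | $3r^2/2+\varphi(p)$ | $<$, by (A.4) |
| Two probes of type III | $r^2$ | $2r^2$ | $<$ |

A term with a strict inequality in some block has weight less than $W$ at $z=0$. There are finitely many terms. So there is $\epsilon>0$ such that all these terms belong to $\mathcal H$ whenever $\|z\|:=\max_i|z_i|<\epsilon$.

Call the other terms *tight*. For $\|z\|<\epsilon$, their sum belongs to $\mathcal H$. In a tight term, the probes of type III are singletons, and the remaining probes are paired through atoms whose base points are partners.

*Step 4: the tight terms.* Group the indices of types I and II by the value of $b_i$. Partners are unique and signs have been normalized, so different groups have disjoint sets $\{s_i,t_i\}$. A tight term therefore pairs the $2m$ probes of a group of $m$ indices among themselves. At $z=0$, these pairs produce $m$ lags equal to $\pm b_i$.

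It follows that the monomial of a tight term is that of a tuple $b+z'$ of the following form. Each entry of $z'$ is a signed sum of at most two of the $z_i$, and each $z_i$ occurs in exactly one entry. In particular, $\|z'\|\le2\|z\|$.

All tight terms have the same sign. Each has $k$ blocks, and each pair of type II uses one positive and one negative atom.

For an index $i$ of type I or II, call its first probe *displaced* if $z_i\ne0$. There are two kinds of tight terms.

1. Two displaced probes are paired with each other. Then $z'$ has fewer nonzero entries than $z$.
2. No two displaced probes are paired. Then a chosen displaced atom at $\pm(s_i+z_i)$ is paired with an atom at $\pm t_i$, with the same choice of sign, and produces $K(b_i+z_i)$. The other pairs of the group produce $K(b_i)$, and the singletons produce $K(z_i)$. So the monomial is exactly $\prod_iK(b_i+z_i)$.

The second kind occurs, since the two probes of each index can be paired with each other. Hence, for $\|z\|<\epsilon$, the tuple $b+z$ is good provided that all tuples $b+z'$ of the first kind are good.

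We now show by induction on $q$ that $b+z$ is good whenever $z$ has at most $q$ nonzero entries and $\|z\|<2^{-q}\epsilon$. For $q=0$ there are no terms of the first kind. For $q\ge1$, such terms have at most $q-1$ nonzero entries and $\|z'\|<2^{-(q-1)}\epsilon$, so the induction hypothesis applies. Taking $q=k$ shows that a whole neighborhood of $b$ is good. This contradicts Step 2. ∎

### Proof of Theorem 3

Give the $Q_c$ the weak topology, and regard $\Theta$ as a disjoint union over $C$. Then $\Theta$ is compact and metrizable. The density $p_\theta$ of one subject's observations, given the design, is continuous in $\theta$.

By (A2), the covariance matrices have eigenvalues bounded away from zero and uniformly bounded diagonal entries. The means are uniformly bounded too. With Hadamard's inequality, this gives $|\log p_\theta|\le A(N_i+|\mathbf y_i|^2)$ for a constant $A$. The bound is integrable because $E\,N_i<\infty$.

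A class of functions that is continuous in a compact parameter and has an integrable envelope obeys the uniform strong law (van der Vaart, 1998, Example 19.8). So almost surely every limit point $\theta^*$ of $\hat\theta_n$ maximizes $E\log p_\theta$. By the information inequality, $\theta^*$ and the truth give the same distribution of observations for almost every design of each size in the support of $N_i$.

Continuity in the design points extends this to all designs of distinct points of those sizes. The sizes are unbounded, so all finite-dimensional distributions agree, and Theorem 1 applies. The pair $(G_c+K^\circ,\sigma^2)$ is a measurable function of countably many values of $\Gamma$, so its distribution in each class agrees as well. All the quantities in the theorem are continuous in $\theta$. Compactness now gives the stated convergence. ∎

### Proof of Corollary 1

Translate so that $0\in\mathbb T$. The polynomial $H_0(u_1,\dots,u_n)$ is zero for odd $n$ and homogeneous of degree $n/2$ for even $n$. Taking the part of degree $k$ in Theorem 2 leaves only terms with $n=2k$. By Isserlis' formula,

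$$H_0(u_1,\dots,u_{2k})=(-1)^kE\{Y(u_1)\cdots Y(u_{2k})\mid K\}.$$

This defines $U$. Since $E(U^2\mid K)\le A\,K(0)^{2k}$ for a constant $A$, the variance of $U$ is finite under the stated condition. ∎

### Proof of Theorem 4

Parts (a), (b) and (d) use a standard obstruction to the Cramér–Wold theorem: projections along directions in an algebraic hypersurface do not determine a measure. See Cuesta-Albertos et al. (2007). We need the following form.

**Lemma 1** *Let $K_1,\dots,K_m$ be linearly independent symmetric kernels such that $K_0+\sum_jz_jK_j$ is a covariance for all small $z$. Suppose that a nonzero real polynomial $R$ satisfies $R(K_1[f],\dots,K_m[f])=0$ for all $f$ in a set $\mathcal F$ containing $0$. Then two different mixing distributions on these covariances give the same value of $\int e^{-K[f]/2}dQ$ for all $f\in\mathcal F$.*

*Proof.* Let $\chi$ be a smooth probability density supported near $0$ in $\mathbb R^m$, and put $d\nu=R(2\nabla)\chi\,dz$. Integration by parts gives

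$$\int e^{-z\cdot y/2}\,d\nu=R(y)\int e^{-z\cdot y/2}\chi(z)\,dz.$$

So $\nu$ is nonzero, has total mass zero, and annihilates $e^{-K[f]/2}$ for $f\in\mathcal F$. Normalize its positive and negative parts. ∎

In (a) and (c) we take $K_0(a)=e^{-|a|}$. Its spectral density is a positive multiple of $(1+|\omega|^2)^{-(d+1)/2}$. It therefore remains nonnegative definite after adding any even function with support in a fixed compact set and sufficiently small $C^{d+2}$ norm.

*(a)* Let $T$ be an arithmetic progression and $f=\sum_lx_l\delta_{t_0+lv}$. Then

$$K[f]=h_0K(0)+2\sum_{j\ge1}h_jK(jv),\qquad h_j=\sum_lx_lx_{l+j}.$$

The map $x\mapsto h$ has Jacobian matrix $\mathrm{diag}(2,1,\dots,1)$ at $(1,0,\dots,0)$. So the Laplace transform of $(K(jv))_{j<N}$ is finite and known on an open set, which determines its distribution.

Conversely, order the points as $t_1<\dots<t_N$ lexicographically. The differences $t_j-t_1$ are $N$ distinct nonnegative lags. If there are no others, the $N-1$ increasing lags $t_j-t_2$, $j\ge2$, must be the $N-1$ smallest. Then $t_j-t_2=t_{j-1}-t_1$, and $T$ is an arithmetic progression.

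Any other design thus has $m>N$ lags up to sign. Choose smooth, even, compactly supported functions $K_j$, equal to one at the $j$th lag and zero at the other $m-1$. The $m$ polynomials $K_j[f]$ in $N$ variables are algebraically dependent, so Lemma 1 applies.

*(b)* Write $a^{(1)}$ for the first coordinate of $a$. Take $K_j(a)=\cos(ja^{(1)})$ for $1\le j\le3N+1$, and $K_0=\sum_{j\ge1}K_j$. For $f=\sum_{l\le N}x_l\delta_{t_l}$,

$$K_j[f]=\Big|\sum_lx_l\exp(\mathrm ijt_l^{(1)})\Big|^2$$

is a polynomial in the $3N$ quantities $x_l$, $\cos t_l^{(1)}$ and $\sin t_l^{(1)}$. These $3N+1$ polynomials are algebraically dependent, so Lemma 1 applies to all such $f$ at once.

*(c)* Let $p_1=(-1,1)$, $p_2=(1,1)$, $q_1=(-2,-1)$ and $q_2=(2,-1)$. For each of these four points, take the interior of the convex hull of the point and the disc $|u|\le1/2$. Let $\mathbb T$ be the union of the four sets. It is star-shaped about $0$.

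The eight points $\pm(p_j-q_l)$ are distinct. Choose smooth even functions $\theta_{jl}$ with disjoint compact supports that avoid the horizontal axis, such that $\theta_{jl}=1$ near $\pm(p_j-q_l)$. Let $v(a)=|a^{(2)}|$. For a small $\epsilon>0$, let $\gamma$ be smooth and $2\pi$-periodic, zero on $[0,4-\epsilon]$ and positive on $(4-\epsilon,4]$. Put

$$
M(a,b)=\gamma\{v(a)+v(b)\}\,\{\theta_{11}(a)\theta_{22}(b)-\theta_{12}(a)\theta_{21}(b)\}.
$$

For a finitely supported signed measure $h$ on $\mathbb L$, let $R(h)=\iint M\,dh\,dh$.

We claim that $R(h_f)=0$ for every autocorrelation $h_f=\sum_{j,l}x_jx_l\delta_{t_j-t_l}$. The factor $\gamma$ vanishes unless each of the two lags joins a point above height $1-\epsilon$ to a point below height $-1+\epsilon$. Such points lie in four small caps at the $p_j$ and the $q_l$. Let $f_j$ and $g_l$ be the restrictions of $f$ to these caps. Each of the two products in $M$ contributes

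$$
4\int\gamma\big(s^{(2)}+s'^{(2)}-t^{(2)}-t'^{(2)}\big)\,df_1(s)\,df_2(s')\,dg_1(t)\,dg_2(t'),
$$

so they cancel. On the other hand, $R(\delta_a+\delta_b)>0$ for $a,b\in\mathbb L$ close enough to $p_1-q_1$ and $p_2-q_2$.

Expanding $\gamma$ in a Fourier series gives $M(a,b)=\sum_nc_nK_{2n-1}(a)K_{2n}(b)$. The $K_j$ are even, have support in a common compact set, and have $C^4$ norms $O(j^4)$. The $c_n$ decay faster than every power of $n$.

Let $\chi$ be a smooth density supported in $[-1,1]$, and let $\epsilon_j=\epsilon_0j^{-6}$. Let the $z_j$ be independent with densities $\epsilon_j^{-1}\chi(\cdot/\epsilon_j)$. For small $\epsilon_0$, the function $K=K_0+\sum_jz_jK_j$ is always a continuous stationary covariance.

Form $\nu_n$ from the distribution of $z$ by replacing the densities of $z_{2n-1}$ and $z_{2n}$ with their derivatives. Its total variation is $O(n^{12})$, so $\nu=\sum_nc_n\nu_n$ is a finite signed measure. Integration by parts gives

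$$
\int e^{-\frac12\int K\,dh}\,d\nu=\tfrac14R(h)\,E\,e^{-\frac12\int K\,dh}.
$$

Thus the image of $\nu$ on the covariances on $\mathbb L$ is nonzero and annihilates $e^{-K[f]/2}$ for every $f$, including $f=0$. Its normalized positive and negative parts are the required mixing distributions.

*(d)* Let $s$ and $t$ stand for first coordinates. Take $K_1=1$, $K_2=s+t$, $K_3=st$ and $K_0=1+st$. Then $K_2[f]^2=4K_1[f]K_3[f]$ for every $f$, and Lemma 1 applies.

*(e)* For $v>0$, let $w_z(v)=z(2\pi v^3)^{-1/2}e^{-z^2/(2v)}$. The classical identity

$$\int_0^\infty e^{-x^2v/2}w_z(v)\,dv=e^{-z|x|}$$

holds for $z>0$. By analytic continuation it holds for $|\arg z|<\pi/4$, where $w_z$ is integrable.

Consider processes with constant mean $m$ and constant covariance $K\equiv v$. On the pairs $(m,v)$, take the signed measure

$$
\tfrac12(\delta_{-1}+\delta_1)\otimes w_2(v)\,dv-\delta_0\otimes\mathrm{Re}\,w_{2+\mathrm i}(v)\,dv.
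$$

If $x$ is the total mass of $f$, each of the two terms integrates $e^{\mathrm imx-vx^2/2}$ to $e^{-2|x|}\cos x$. So they cancel for every $f$. The function $\mathrm{Re}\,w_{2+\mathrm i}$ takes both signs, since its transform does. The normalized positive part of the signed measure therefore has three classes, with means $-1$, $0$ and $1$. The normalized negative part has one class, with mean $0$. The two give the same distribution of $Y$. ∎

## References

Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *The Annals of Probability*, 13:1341–1357.

Cuesta-Albertos, J. A., Fraiman, R., and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20:201–209.

Diggle, P. J. (1988). An approach to the analysis of repeated measurements. *Biometrics*, 44:959–971.

Diggle, P. J. and Al Wasel, I. (1997). Spectral analysis of replicated biomedical time series. *Journal of the Royal Statistical Society, Series C*, 46:31–71.

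Huang, M., Li, R., Wang, H., and Yao, W. (2014). Estimating mixture of Gaussian processes by kernel smoothing. *Journal of Business & Economic Statistics*, 32:259–270.

Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12:134–139.

James, G. and Sugar, C. (2003). Clustering for sparsely sampled functional data. *Journal of the American Statistical Association*, 98:397–408.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *The Annals of Mathematical Statistics*, 27:887–906.

Krafty, R. T., Hall, M., and Guo, W. (2011). Functional mixed effects spectral analysis. *Biometrika*, 98:583–598.

Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

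Rudin, W. (1963). The extension problem for positive-definite functions. *Illinois Journal of Mathematics*, 7:532–539.

Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. American Mathematical Society, Providence.

Teicher, H. (1960). On the mixture of distributions. *The Annals of Mathematical Statistics*, 31:55–73.

Teicher, H. (1961). Identifiability of mixtures. *The Annals of Mathematical Statistics*, 32:244–248.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Yakowitz, S. and Spragins, J. (1968). On the identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 39:209–214.
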